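# Attention Mechanisms Don't Represent Low-Order Models: Additivity under Positional Embeddings, Special Tokens and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Leemann et al. (2024) showed that transformers cannot represent the additive models behind feature attribution. Their proof needs a sequence of identical token vectors, so it does not survive positional embeddings or a prepended `[CLS]` token. We remove both restrictions and extend the result to interactions of every fixed order. For each architecture and each order $q$ there is a number $N$ such that, whenever the output under token masking is a polynomial of degree at most $q$ in the mask, it depends on at most $N$ tokens. This holds for encoders and decoders of any depth, for all weights and positional embeddings, and at every input sequence. In two settings we determine the threshold. A ReLU encoder with $L$ layers of width $m$, a `[CLS]` token and no positions can be additive up to length $\Theta(m^L)$. One attention layer with $H$ heads can be additive on $H+1$ tokens and no more. Finally, we show that learned absolute positions do allow linear models if tokens are renumbered after deletion.

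## 1 Introduction

Many explanation methods remove tokens from an input, query the model, and fit a surrogate to the answers. LIME (Ribeiro et al., 2016) and SHAP (Lundberg & Lee, 2017) use additive surrogates. Interaction methods add terms for pairs or larger groups (Sundararajan et al., 2020; Bordt & von Luxburg, 2023). Such an explanation can be fully faithful only if the model's output lies in the surrogate class.

Leemann et al. (2024, Proposition 4.1 and Corollary 4.3) proved that a transformer cannot equal an additive model unless that model is determined by the first token. They observe that the output is the same on $[\tau]$, $[\tau,\tau]$, and so on. This leaves three gaps:

- Positional embeddings are excluded and discussed only through a counting heuristic.
- The test sequences are not valid inputs for a model that always prepends a special token.
- Repeated tokens say nothing about the sentence that a user wants explained.

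These gaps matter. With a `[CLS]` token, attention can compute the reciprocal of the length, and a feed-forward block can use it to undo the normalization. The question is therefore whether an architecture can be additive on *many* tokens, when its weights and embeddings may be tuned to the input. We show that it cannot. Our contributions are as follows:

1. We prove that a transformer of any depth whose output has interaction order at most $q$ depends on boundedly many tokens (Theorem 4.1). For bounded weights, we obtain an approximation gap (Corollary 4.3).
2. We determine the growth of the threshold with the width of position-free ReLU encoders, at every depth (Proposition 4.4).
3. We give explicit bounds for one layer with arbitrary positional embeddings, including a sharp bound on how often attention agrees with an additive model (Proposition 4.5).
4. We show that the impossibility fails for learned absolute positions with renumbering, contrary to the heuristic of Leemann et al. (Proposition 4.6).

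## 2 Related Work

**Additivity and counting.** The closest work is Leemann et al. (2024). Barbero et al. (2024) note that position-free attention retains only token proportions, and Kazemnejad et al. (2023) recover positions from a start token. Yehudai et al. (2024) bound the width needed to invert $1/x$ and the Lipschitz constants needed to count. Shaffy et al. (2026) prove that one softmax head with a boundary token cannot count exactly, and they determine the norms needed to count approximately. Their model has no feed-forward block and no positions.

**Lower bounds for one layer.** Hsu (2026) and Rajaraman et al. (2026) bound the number of heads needed for parity by clearing the softmax denominators. The latter also use partial fractions for a matching construction. We borrow both devices. Their obstruction is that the target has high degree, whereas our targets have low degree. Our agreement bound has the form of Erdős's (1945) Littlewood–Offord theorem, and the use of Lefschetz maps on subsets follows Stanley (1980). Grebennikov (2026) treats anti-concentration for general polynomials.

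**Tame geometry.** O-minimality has been used to bound the sample complexity of transformers (Kratsios et al., 2026; Dooley et al., 2026). We use chain conditions for analytic zero sets, which go back to Tougeron (1991) and van den Dries & Miller (1996). Their uniform version corresponds to the notion of an equation in model theory (Pillay & Srour, 1984). Our conclusion resembles the theorem of Nisan & Szegedy (1994) that low-degree Boolean functions depend on few variables. That statement is false for general real-valued functions, and we prove it for those computed by a transformer.

To our knowledge, no earlier result excludes additive or higher-order surrogates for deep transformers with arbitrary positional embeddings and unrestricted weights.

## 3 Preliminaries

### 3.1 Games and surrogate models

Fix an input of $n$ tokens. For $S\subseteq[n]$, let $v(S)$ be the log odds when only the tokens in $S$ are kept. We call $v$ a *game* and identify $S$ with its indicator $x\in\{0,1\}^n$. Every game has a unique expansion

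$$v(S)=\sum_{T\subseteq S}w_T,\qquad w_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}v(U).$$

The game has *order at most $q$* if $w_T=0$ whenever $|T|>q$. Equivalently, it is a polynomial of degree at most $q$ in $x$. Additive models are the case $q=1$. A token is *relevant* if $v$ depends on it, that is, if it lies in some $T$ with $w_T\ne0$. A *linear model* on sequences is a function $b+\sum_i w(t_i)$.

### 3.2 The transformer architecture

Call a map between Euclidean spaces *tame* if it is real-analytic everywhere and definable in the Pfaffian closure of the real field (Speissegger, 1999). Tame maps are closed under composition. They include polynomials, $\exp$, $\tanh$, softmax, GELU, SwiGLU, and layer normalization with a positive stabilizing constant.

A map is *piecewise tame* if there is a finite list of tame maps such that it agrees with one of them at each point. This adds ReLU networks and top-$k$ mixtures of experts.

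Each input token has a *descriptor* $z\in\mathbb R^D$. A fixed number of special tokens, possibly zero, is prepended or appended. The vector $\theta\in\mathbb R^p$ holds the weights and the descriptors of the special tokens. Number the tokens that are present as $1,\dots,\kappa$. For layers $l\le L$ and heads $a\le H$, the model computes

$$h_i^{(0)}=\mathrm{emb}(\theta,z_i,\pi_i),\qquad s_i^{l,a}=\sum_{j\in A}\alpha_{ij}\,\mathrm{val}_{l,a}(\theta,h_j^{(l-1)}),$$

$$h_i^{(l)}=g_l(\theta,h_i^{(l-1)},s_i^{l,1},\dots,s_i^{l,H}),\qquad F=\mathrm{cls}(\theta,h_r^{(L)}).$$

Here $\alpha_{ij}$ is the softmax over $j\in A$ of the scores $\rho(\theta,z_i,z_j,h_i^{(l-1)},h_j^{(l-1)})$. All named maps are piecewise tame, and $\rho$ may be a different map for each $(l,a,\kappa,i,j)$. The sequence $\pi_1,\pi_2,\dots$ is fixed and bounded. An *architecture* consists of these data, without $\theta$ and the input descriptors.

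The nonempty attention sets $A$ and the readout index $r$ may be chosen in any way. This covers encoders, decoders and sparse attention. The value $v(\emptyset)$ is an arbitrary baseline, stored in an otherwise unused coordinate of $\theta$.

### 3.3 Masking and deletion

The model covers two ways of removing tokens.

**Masking.** Removed tokens are hidden from attention, and the others keep their positions. A descriptor then contains the token embedding together with arbitrary positional data, such as a learned vector, an index or rotary coefficients.

**Deletion with a fixed scheme.** The remaining tokens are renumbered. Positions enter through $\pi_i$, as with sinusoidal embeddings, or through $\rho$, as with RoPE, ALiBi or bucketed biases. Position-free models are a special case.

## 4 Analysis

Complete proofs are in Appendix A.

### 4.1 Low-order transformers depend on boundedly many tokens

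**Theorem 4.1** (Transformers cannot represent low-order models on many tokens). *For every architecture and every $q\ge1$ there is a number $N$ with the following property. For all $\theta$, all $n$ and all descriptors $z_1,\dots,z_n$, if the game $v$ has order at most $q$, then at most $N$ tokens are relevant.*

*Proof sketch.* A sunflower argument reduces the claim to tokens that change the output on their own. Ramsey's theorem finds many such tokens whose small subsets use the same analytic formulas. A chain condition then transfers the vanishing of interactions from distinct tokens to repeated copies of one token. A second chain condition extends it to any number of copies. The output becomes a non-constant polynomial in that number. This is impossible, because attention takes convex combinations and so keeps the output bounded. ∎

The bound $N$ does not depend on the vocabulary, the context length, the embedding tables or the size of the weights. Taking $q=1$ gives the following.

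**Corollary 4.2** (Additive models).

*(a) Under masking, with arbitrary positional embeddings, no parametrization gives $v(S)=b+\sum_{i\in S}w_i(t_i)$ at any sequence with more than $N$ non-zero weights.*

*(b) With a fixed scheme and $C>N$, no parametrization equals a non-constant linear model on all sequences of lengths $1,\dots,C$.*

For (b), apply the theorem to $N+1$ copies of a token of non-zero weight, with baseline $b$.

**Corollary 4.3** (Approximation gap). *For every architecture, $q$ and $R>0$ there are $c,\alpha>0$ with the following property. Suppose all coordinates of $\theta$ and of the descriptors lie in $[-R,R]$, and more than $N$ tokens satisfy $|v(\{i\})-v(\emptyset)|\ge\gamma>0$. Then every surrogate $G$ of order at most $q$ has $\max_S|v(S)-G(S)|\ge c\gamma^\alpha$.*

### 4.2 The threshold grows with width and depth

A *plain encoder* has full dot-product attention with affine queries, keys and values, skip connections, and no normalization. Its feed-forward blocks are $h\mapsto h+W_2\,\mathrm{relu}(W_1h+b_1)+b_2$, with $m$ hidden units. An affine head reads out a prepended `[CLS]` token.

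**Proposition 4.4** (The threshold is $\Theta(m^L)$). *Consider plain encoders with $L$ layers and no positional information.*

*(a) For every integer $B\ge2$, one head, dimension $6$ and width $m=3(B-1)$ suffice to represent any linear model on all lengths up to $B^L-1$.*

*(b) If a model with $H$ heads and any dimension represents a non-constant linear model on all lengths up to $C$, then $C\le c_{L,H}(m+1)^L$, where $c_{L,H}$ depends only on $L$ and $H$.*

Thus a single special token invalidates the original impossibility for short contexts, and a size-dependent threshold in Theorem 4.1 is necessary.

### 4.3 Single-layer transformers are rarely additive

For one layer, we obtain explicit bounds under arbitrary positional embeddings. Here $v(\emptyset)$ is the output on `[CLS]` alone. Write $\beta_n=2^{-n}\binom n{\lfloor n/2\rfloor}<n^{-1/2}$.

**Proposition 4.5** (Explicit bounds). *Consider a one-layer plain encoder under masking, with $H$ heads, any dimension and arbitrary embeddings. Let $G$ be additive with $s\ge1$ non-zero weights, and let $P$ be the fraction of masks on which $v=G$.*

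*(a) If $m=0$ and $v$ is non-constant of order at most $q$, then $n\le H+2q-1$. For $q=1$, the value $n=H+1$ is attained.*

*(b) If $m=0$, then $P\le\beta_s+H\beta_n$. If all $n$ weights are positive, then $2^nP$ is at most the sum of the $H+1$ largest coefficients $\binom nk$. For $n\ge H$, this is attained with $G(x)=\sum_i x_i$.*

*(c) If $m\ge1$ and $J,K$ are positive integers with $JK\le s$, then*

$$P<\frac{8mH}{\sqrt J}+\frac{H+1}{\sqrt K}.$$

*In particular, $v=G$ forces $s<1024\,m^2H^2(H+1)^2$.*

### 4.4 Learned positions with renumbering allow linear models

Section 3.3 omits one case: a learned table of absolute positions that is indexed by a token's position *after* deletion. Leemann et al. (2024, Appendix C.2) argue heuristically that networks of realistic size cannot undo the softmax with such a table. In the architecture without normalization, a constant size suffices.

**Proposition 4.6** (An exception). *For every $C$, every linear model on lengths up to $C$ is represented exactly by a one-layer decoder with a start token, and by a two-layer encoder with a `[CLS]` token. Both use learned absolute positions, one head, dimension $5$ and no feed-forward blocks.*

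**Practical considerations.** Two other restrictions are also needed. First, a uniform head computes $1/(k+1)$ and $W/(k+1)$, where $W$ is the sum of $k$ token weights. A feed-forward block capable of exact division would recover $W$ at every length, so the blocks cannot be arbitrary. Second, a head that gives `[CLS]` attention weight proportional to $T$ can output $TW/(T+k)$, which tends to $W$ as $T\to\infty$ (cf. Shaffy et al., 2026). So the bound $R$ in Corollary 4.3 cannot be dropped.

## 5 Discussion and Conclusion

The conflict between attention and additive surrogates persists with special tokens, layer normalization and arbitrary positional embeddings under masking. Adding interactions up to a fixed order does not resolve it.

Our results have limitations. The proof of Theorem 4.1 gives no computable value of $N$, and Corollary 4.3 gives no explicit constants. Proposition 4.4 shows that $N$ can be exponential in the depth, so it may exceed practical context lengths. The theorem concerns real arithmetic and all masks, and it does not exclude faithful surrogates when only a few tokens are removed. An effective bound for deep models remains open.

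## A Proofs

### A.1 Formalization by branch systems

A *branch system* consists of finite sets $\mathcal B_k$, for $k\ge0$, of tame real functions $\varphi(\theta;z_1,\dots,z_k)$. We require two properties:

- Each $\mathcal B_k$ is closed under permutations of $z_1,\dots,z_k$.
- For each $\theta$ and each finite $Z\subset\mathbb R^D$, the values $\varphi(\theta;z_1,\dots,z_k)$ are bounded uniformly over $k$, $\varphi\in\mathcal B_k$ and $z_1,\dots,z_k\in Z$.

The system *generates* a game $v$ if there are $\theta,z_1,\dots,z_n$ such that each $S$ has some $\varphi_S\in\mathcal B_{|S|}$ with $v(S)=\varphi_S(\theta;z_S)$. Here $z_S$ lists the descriptors in increasing order of index.

**Lemma A.1.** *All games of an architecture are generated by one branch system.*

*Proof.* Let $\mathcal B_0$ contain the baseline coordinate. For $k\ge1$, fix an ordering of the $k$ descriptors, all attention sets and the readout index. For each evaluation of a piecewise tame map, fix one map from its list. There are finitely many such choices, and each makes the output a tame function. Let $\mathcal B_k$ be the set of these functions. It is closed under permutations, and every actual computation uses one of them.

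Now fix $\theta$ and $Z$. Since $(\pi_i)$ is bounded, all vectors $h_i^{(0)}$ lie in a compact set independent of $k$ and of the choices. Suppose the same holds at layer $l-1$. The values are images of that set under finitely many continuous maps, so they lie in a fixed ball. The attention outputs are convex combinations and lie in the same ball. Applying the finitely many continuous branches of $g_l$ gives the claim at layer $l$. The same reasoning bounds the readout. ∎

### A.2 Chain conditions

The Pfaffian closure of the real field is o-minimal (Speissegger, 1999) and has analytic cell decomposition (Lion & Speissegger, 2000). In particular, every definable $X\subseteq\mathbb R^e\times\mathbb R^a$ is a finite union of definable *cells* whose nonempty fibers over $\mathbb R^e$ are connected analytic submanifolds of $\mathbb R^a$.

Let $Y$ be such a fiber and let $f$ be tame. If $f$ does not vanish identically on $Y$, its zeros have empty interior in $Y$ by the identity theorem. As the zero set is definable,

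$$\dim\big(Y\cap\{f=0\}\big)<\dim Y.\tag{1}$$

We set $\dim\emptyset=-1$.

**Lemma A.2.** *For tame functions $f_0,f_1,\dots$ on $\mathbb R^a$, there is $J$ such that every common zero of $f_0,\dots,f_J$ is a zero of all $f_j$.*

*Proof.* We prove the statement for points in a definable set $X$, by induction on $\dim X$. The empty set is trivial. By cell decomposition, we may assume that $X$ is a cell. If all $f_j$ vanish on $X$, we are done. Otherwise, choose $f_j$ that does not. Apply the induction hypothesis to $X\cap\{f_j=0\}$, using (1), and take $J\ge j$. ∎

A *staircase* for $f(y;u)$ is a sequence of pairs $(y_i,u_i)$ with $f(y_i;u_j)=0$ for $i<j$ and $f(y_i;u_i)\ne0$ for all $i$.

**Lemma A.3.** *The staircases of a tame function have bounded length.*

*Proof.* We prove a stronger claim by induction on $\delta$. For every definable family $(X_c)$ of sets of dimension at most $\delta$, there is a bound, independent of $c$, on the length of staircases whose points $u_i$ all lie in $X_c$. The case $\delta=-1$ is trivial.

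Decompose the family into cells $Y^1,\dots,Y^t$. For each $j$, consider the sets $Y^j_c\cap\{f(y;\cdot)=0\}$, over those $(c,y)$ for which $f(y;\cdot)$ is not identically zero on $Y_c^j$. They form a definable family of dimension at most $\delta-1$, by (1). Let $M_j$ be its bound.

Given a staircase in $X_c$, the pairs with $u_i\in Y^j_c$ form a staircase. If its first pair is $(y,u)$, then $f(y;u)\neq0$, and all later points lie in $Y_c^j\cap\{f(y;\cdot)=0\}$. The total length is therefore at most $\sum_j(1+M_j)$. ∎

**Lemma A.4** (From distinct tokens to repeated tokens). *For each tame $f(\theta;z_1,\dots,z_K)$ there is $M$ with the following property. If $\theta,z_1,\dots,z_n$ satisfy*

$$f(\theta;z_{i_1},\dots,z_{i_K})=0\quad\text{for all } i_1<\dots<i_K,$$

*then $f(\theta;z_i,\dots,z_i)=0$ for all but at most $M$ indices $i$.*

*Proof.* We use induction on $K$, for all parameter dimensions. For $K=1$, take $M=0$.

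For $K>1$, regard the first descriptor as part of the parameter, and put $g((\theta,z);z')=f(\theta;z,z',\dots,z')$. The induction hypothesis gives $M'$ such that, for each $i$, we have $g((\theta,z_i);z_j)=0$ for all but at most $M'$ indices $j>i$.

Let $I=\{i:f(\theta;z_i,\dots,z_i)\ne0\}$. Repeatedly select the smallest remaining index of $I$ and discard its at most $M'$ exceptions. The selected pairs $((\theta,z_i),z_i)$ form a staircase for $g$ of length at least $|I|/(M'+1)$. Lemma A.3 now bounds $|I|$. ∎

### A.3 Proof of Theorem 4.1

We prove the theorem for all games generated by a branch system. By Lemma A.1, this suffices. Let $\Delta$ denote the forward difference of a sequence.

**Lemma A.5** (Repeated tokens). *For every branch system and $q$ there is $K>q$ with the following property. Let $\varphi_k\in\mathcal B_k$ and $a_k=\varphi_k(\theta;z,\dots,z)$ for $0\le k\le K$. If $a_0,\dots,a_K$ are the values at $0,\dots,K$ of a polynomial of degree at most $q$, then $a_1=a_0$.*

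*Proof.* Call $(\varphi_0,\dots,\varphi_K)$, with $K\ge1$, *bad* if some $(\theta,z)$ violates this implication. Initial segments of bad tuples with at least two entries are bad, and each $\mathcal B_k$ is finite. If the lemma fails, König's lemma gives an infinite sequence $\varphi_0,\varphi_1,\dots$ all of whose initial segments with at least two entries are bad.

The functions $f_j(\theta,z)=\Delta^{q+1}a_j$ are tame. Choose $J$ by Lemma A.2, and take $(\theta,z)$ witnessing that $(\varphi_0,\dots,\varphi_{J+q+1})$ is bad. At this point $f_0,\dots,f_J$ vanish, so all $f_j$ vanish. Hence $a_k$ is a polynomial in $k$ for all $k\ge0$. It is bounded by the definition of a branch system, so it is constant. This contradicts $a_1\ne a_0$. ∎

**Lemma A.6** (Single tokens). *For every branch system and $q$ there is $N_1$ such that each generated game of order at most $q$ has at most $N_1$ indices $i$ with $v(\{i\})\ne v(\emptyset)$.*

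*Proof.* Take $K$ from Lemma A.5. For each tuple $(\varphi_0,\dots,\varphi_K)$ with $\varphi_k\in\mathcal B_k$, define

$$\mu_k=\sum_{U\subseteq[k]}(-1)^{k-|U|}\varphi_{|U|}(\theta;z_U),\qquad f(\theta;z_1,\dots,z_K)=\sum_{k=q+1}^K\mu_k^2.$$

Let $M$ be the largest constant given by Lemma A.4 for these finitely many functions $f$.

Now take a generated game of order at most $q$, and put $I=\{i:v(\{i\})\ne v(\emptyset)\}$. Color each subset $S\subseteq I$ of size at most $K$ by its branch $\varphi_S$. By Ramsey's theorem, applied to each size in turn, there is $N_1$ depending only on the system and $q$ with the following property. If $|I|>N_1$, then some $I'\subseteq I$ with $|I'|>M+K$ has $\varphi_S=\varphi_{|S|}$ for all $S\subseteq I'$ of size at most $K$, for a single tuple $(\varphi_0,\dots,\varphi_K)$.

On an increasing $K$-tuple from $I'$, the function $\mu_k$ equals a coefficient $w_T$ with $|T|=k$. Thus $f$ vanishes on all such tuples. By Lemma A.4, some $i\in I'$ satisfies $f(\theta;z_i,\dots,z_i)=0$.

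Set $a_k=\varphi_k(\theta;z_i,\dots,z_i)$. At this repeated descriptor we have $\mu_k=\Delta^ka_0$, so $\Delta^ka_0=0$ for $q<k\le K$. Newton's formula gives

$$a_k=\sum_{j=0}^q\binom kj\Delta^ja_0\qquad(0\le k\le K).$$

Lemma A.5 yields $v(\{i\})=a_1=a_0=v(\emptyset)$, which contradicts $i\in I$. ∎

*Proof of the theorem.* For $0\le u<q$ and $1\le s\le q$, define a *block system* by $\mathcal B'_k=\mathcal B_{u+ks}$. The first $u$ descriptors become part of the parameter, and each following group of $s$ descriptors becomes one descriptor in $\mathbb R^{sD}$. Both properties of a branch system are inherited. Let $N_*\ge1$ bound the constants of Lemma A.6 for these finitely many systems. Put

$$r=q2^qN_*+1,\qquad N=q^2\,q!\,(r-1)^q.$$

Suppose a generated game of order at most $q$ has more than $N$ relevant tokens. Then more than $N/q$ nonempty sets $T$ have $w_T\ne0$, and more than $q!(r-1)^q$ of them have the same size.

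The sunflower lemma (Erdős & Rado, 1960) states that any family of more than $j!(r-1)^j$ sets of size $j$ contains $r$ sets whose pairwise intersections all coincide. We therefore obtain sets $T_j=T_0\cup P_j$, for $j=1,\dots,r$, with $w_{T_j}\ne0$. Here $T_0,P_1,\dots,P_r$ are disjoint and every $P_j$ is nonempty. We have

$$0\ne w_{T_j}=\sum_{U\subseteq T_0}(-1)^{|T_0\setminus U|}\sum_{Q\subseteq P_j}(-1)^{|P_j\setminus Q|}v(U\cup Q).$$

The inner sum vanishes if $v(U\cup Q)$ is independent of $Q$. Hence there are $U_j\subseteq T_0$ and a nonempty $Q_j\subseteq P_j$ with $v(U_j\cup Q_j)\ne v(U_j)$.

By the pigeonhole principle, more than $N_*$ indices $j$ share the same set $U_j=U$ and the same size $|Q_j|=s$. On these indices, define

$$v'(S)=v\Big(U\cup\bigcup_{j\in S}Q_j\Big).$$

This game has order at most $q$, since it arises by fixing and identifying variables in a polynomial of degree at most $q$. By closure under permutations, it is generated by the block system for $(|U|,s)$. Every index satisfies $v'(\{j\})\ne v'(\emptyset)$, which contradicts the choice of $N_*$. ∎

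### A.4 Proof of Corollary 4.3

Restrict the game to $N+1$ of the given tokens. There are finitely many assignments of branches to their subsets. For each assignment,

$$E=\sum_{|T|>q}w_T^2,\qquad \Gamma=\prod_{i=1}^{N+1}\big(v(\{i\})-v(\emptyset)\big)$$

are analytic functions of $(\theta,z_1,\dots,z_{N+1})$. Section A.3 applies to every generated game, so $E=0$ implies $\Gamma=0$.

The Łojasiewicz inequality (Bierstone & Milman, 1988) states that, for analytic functions with this inclusion of zero sets, $|E|\ge c'|\Gamma|^{\alpha'}$ on a compact cube for some $c',\alpha'>0$. Since $\Gamma$ is bounded there, we can use the same constants for all assignments.

If $\max_S|v(S)-G(S)|=\varepsilon$, then $|w_T|\le2^{N+1}\varepsilon$ for $|T|>q$. Therefore $8^{N+1}\varepsilon^2\ge E\ge c'\gamma^{\alpha'(N+1)}$. ∎

### A.5 Proof of Proposition 4.4

**(a)** The construction uses digit extraction, as in Bartlett et al. (1998). Let the input have $k<B^L$ tokens with total weight $W$. Two coordinates store the indicator of `[CLS]` and the token weight, which is zero for `[CLS]`. A uniform head in the first layer writes

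$$u=\frac1{k+1},\qquad y=Wu,\qquad r=ku,\qquad o=y$$

into the other four coordinates. Later heads write zero.

Before block $l$, we maintain $r=\nu u$ and $o=(k+1-\nu)y$ for an integer $0\le\nu<B^{L-l+1}$. Initially $\nu=k$. Put $t=B^{L-l}$ and $\Lambda=2\max(1,B^L\max_\tau|w(\tau)|)$. For $j=1,\dots,B-1$, let

$$\xi_j=\Lambda\big(r-(jt-\tfrac12)u\big).$$

Then $|\xi_j|\ge\Lambda u/2\ge\max(u,|y|)$, and $\xi_j>0$ exactly when $\nu\ge jt$. Hence, for $\zeta\in\{u,y\}$,

$$\mathrm{relu}(\xi_j+\zeta)-\mathrm{relu}(\xi_j)=\zeta\,\mathbf 1[\nu\ge jt].$$

Summing over $j$, the block computes $\lfloor\nu/t\rfloor u$ and $\lfloor\nu/t\rfloor y$ with $3(B-1)$ units. It subtracts $t$ times the first from $r$ and adds $t$ times the second to $o$. This replaces $\nu$ by $\nu\bmod t$. After $L$ blocks we have $\nu=0$ and $o=W$. The readout is $b+o$.

**(b)** Take `[CLS]` followed by $k$ copies of a token $\tau$ with $w(\tau)\neq0$. Each layer has only two token states. For either query, a head puts total weight $ke^\delta/(1+ke^\delta)$ on the copies of $\tau$, where $\delta$ is the difference of the two scores. This formula extends the computation to real $k>0$.

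Let $\mathcal F$ be the family of functions

$$k\mapsto P(\alpha_1,\dots,\alpha_{2LH})-b'-w'k,\qquad \alpha_j=\frac{ke^{\delta_j}}{1+ke^{\delta_j}}.$$

Here $b',w'$ are real, $P$ is any polynomial of degree at most $L$, and $\delta_j$ is any polynomial of degree at most $2L$ in $\alpha_1,\dots,\alpha_{j-1}$. This is a definable family of analytic functions on $(0,\infty)$, and it depends only on $L$ and $H$. By o-minimality, each member that is not identically zero has at most $M=M(L,H)$ zeros. A member with $w'\ne0$ is not identically zero, because $0<\alpha_j<1$.

We claim that, after layer $l$, finitely many points cut $(0,\infty)$ into at most $(2mM+1)^l$ open intervals with the following property. On each interval, both states are polynomials of degree at most $l$ in functions $\alpha_1,\dots,\alpha_{2lH}$ of the above form.

This holds for $l=0$. On an interval for layer $l-1$, the new scores have degree at most $2(l-1)$, and attention raises the degree of the states by at most one. Thus the $2m$ pre-activations coincide with members of $\mathcal F$. Cut at the zeros of those that are not identically zero. Every ReLU is linear on the resulting intervals, which proves the claim.

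On each final interval, the output minus $b+kw(\tau)$ coincides with a member of $\mathcal F$ with $w'\neq0$. It therefore has at most $M$ zeros. Counting the cut points as well gives $C\le(M+1)(2mM+1)^L$. ∎

### A.6 Proof of Proposition 4.5

The `[CLS]` query does not depend on the mask. Head $a$ therefore outputs a vector of affine functions of $x$, divided by an affine function $D_a(x)$ whose coefficients and constant term are all positive. For $m=0$, this gives

$$v=c+\sum_{a=1}^H\frac{N_a}{D_a},\qquad N_a\text{ affine}.\tag{2}$$

Let $\mathcal Q=\mathbb R[x_1,\dots,x_n]/(x_1^2,\dots,x_n^2)$, with graded pieces $\mathcal Q_j$. Call a linear form *positive* if all its coefficients are positive. We use the mixed hard Lefschetz theorem for $(\mathbb{CP}^1)^n$ (Dinh & Nguyên, 2006; Cattani, 2008):

> For $2j\le n$, multiplication by any product of $n-2j$ positive forms is a bijection $\mathcal Q_j\to\mathcal Q_{n-j}$.

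Consider multiplication by a product of $r$ positive forms, as a map $\mathcal Q_j\to\mathcal Q_{j+r}$. If $2j+r\le n$, it is injective, as one sees by multiplying by further positive forms. If $2j+r\ge n$, it is surjective. Indeed, either its target is zero, or it is the last step of a bijection $\mathcal Q_{n-j-r}\to\mathcal Q_{j+r}$. Its kernel on all of $\mathcal Q$ therefore has dimension

$$\sum_{j\ge(n-r)/2}\left[\binom nj-\binom n{j+r}\right],\tag{3}$$

where $j$ ranges over non-negative integers. This telescopes to the sum of the $r$ largest binomial coefficients.

Let $G$ be a multilinear polynomial of degree $q'\ge1$. By (2),

$$p=(G-v)\prod_aD_a$$

is given on the cube by a polynomial of degree at most $H+q'$. Its part of degree $H+q'$ has image $\bar p=\bar G\prod_a\bar D_a$ in $\mathcal Q$, where bars on the right denote top-degree parts.

Suppose a non-zero multilinear $f$ satisfies $pf=0$ on the cube. Reducing by $x_i^2=x_i$ and comparing terms of degree $H+q'+\deg f$ gives $\bar p\bar f=0$ in $\mathcal Q$. These functions $f$ are exactly those supported on $\{v=G\}$. The top-degree parts of a space of polynomials span a space of the same dimension. Consequently,

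$$\#\{x:v(x)=G(x)\}\le\dim\ker(\bar p\,\cdot).\tag{4}$$

**(a)** Take $G=v$, of degree $q'\le q$. Then $p=0$ on the cube, so $\bar p=0$. If $n\ge H+2q'$, injectivity gives $\bar G=0$, a contradiction.

For attainment, let $n=H+1$ and choose non-zero weights $w_i$ with sum zero. Let head $a$ give unnormalized attention $a$ to `[CLS]` and $1$ to each token. Use value $0$ for `[CLS]` and $\gamma_aw_i$ for token $i$. With $k=\sum_ix_i$, the output is $\big(\sum_iw_ix_i\big)\sum_a\gamma_a/(k+a)$. By partial fractions, choose the $\gamma_a$ so that

$$1-\sum_a\frac{\gamma_a}{k+a}=\prod_{a=1}^H\frac{k-a}{k+a}.$$

The output equals $\sum_iw_ix_i$ for $1\le k\le H$. Both vanish for $k=0$ and $k=n$.

**(b)** After rescaling variables, $\bar G$ is a positive form in $s$ of them. By (3), applied in those variables, its kernel on $\mathcal Q$ has dimension $2^n\beta_s$. Each $\bar D_a$ has a kernel of dimension $2^n\beta_n$. Kernel dimensions are subadditive under composition, so (4) gives the first bound. If $\bar G$ is positive, apply (3) with $r=H+1$ to obtain the second.

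For attainment, let $k_0,\dots,k_H$ index the $H+1$ largest binomial coefficients, and expand

$$\frac{\prod_{j=0}^H(k-k_j)}{\prod_{a=1}^H(k+a)}=k-c-\sum_a\frac{\gamma_a}{k+a}.$$

Use the heads from (a), now with value $\gamma_a/a$ for `[CLS]` and $0$ for all tokens, and add the bias $c$. The output equals $k$ exactly on the chosen levels.

**(c)** We use the following theorem (OpenAI, 2026), which is needed only here. For a polynomial $f$ of degree at most $H$ on $\{0,1\}^J$, with $\mathrm{sgn}(0)=1$,

$$\sum_{j=1}^J\Pr_u\big[\mathrm{sgn}f(u)\ne\mathrm{sgn}f(u\oplus e_j)\big]\le8H\sqrt J.$$

For $H>J$ this bound is trivial. We combine it with the block argument of Peres (2004).

Each pre-activation is a polynomial of degree at most $H$ divided by $\prod_aD_a>0$. Let $\sigma(x)$ be the vector of the $m$ signs. Choose $J$ disjoint blocks of $K$ tokens with non-zero weights. Let $x$ be uniform, and let $T_j$ be independent uniform subsets of the blocks.

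For $u\in\{0,1\}^J$, flip the coordinates of $x$ in $T_j$ whenever $u_j=1$. Each resulting coordinate is affine in $u$, so the theorem applies to each of the $m$ signs. Averaging over $x$ and the $T_j$ gives

$$\sum_j\Pr\big[\sigma(x)\ne\sigma(x\oplus T_j)\big]\le8mH\sqrt J.$$

Choose $j$ whose term is at most $8mH/\sqrt J$, and put $y=x\oplus T_j$. Given $x$, the point $y$ is uniform on a $K$-dimensional subcube. Freezing the ReLUs at $\sigma(x)$ gives a function of the form (2) on that subcube. By the proof of (b), it agrees with $G$ on at most a fraction $(H+1)\beta_K$ of the subcube. Since $y$ is also uniform on the whole cube,

$$P\le\Pr[\sigma(y)\ne\sigma(x)]+(H+1)\beta_K<\frac{8mH}{\sqrt J}+\frac{H+1}{\sqrt K}.$$

Taking $J=(16mH)^2$ and $K=4(H+1)^2$ proves the last assertion. ∎

### A.7 Proof of Proposition 4.6

Place the special token at position $0$, and put $\lambda_i=\log(C+1-i)$ for $0\le i\le C$. The five coordinates hold the indicator of the special token, the token weight, a positional value, an auxiliary value and the output. The special token has weight zero.

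**Decoder.** Store $\lambda_i$ at position $i$. Let the score be the query's positional value times the key's indicator. On an input of length $k$, the last token gives unnormalized attention $C+1-k$ to the start token and $1$ to each of the other $k$ tokens. The softmax denominator is therefore $C+1$ at every length. With values $(C+1)w(t_i)$, the head outputs $\sum_iw(t_i)$. The readout adds $b$.

**Encoder.** Store $\lambda_0$ at position $0$ and $(i+1)\lambda_i-i\lambda_{i-1}$ at position $i\ge1$. These values telescope, so their mean over positions $0,\dots,k$ is $\lambda_k$. A uniform head in the first layer writes this mean to the auxiliary coordinate. The second layer uses it as the query of `[CLS]` and proceeds as in the decoder. ∎
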